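\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\boldsymbol\Gamma}

\title{Finite-Memory Policies for Path-Dependent McKean--Vlasov Drift Control with Sharp Worst-Case Error Estimates}
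\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal policy for a path-dependent McKean--Vlasov (MKV) control problem may use the whole history. This paper determines how much of the history has to be remembered. We consider drift control with bounded data that are $1/2$-H\"older in time and Lipschitz in the path and its law for the $L^2$ path norm. A policy is randomised, sees the current values of the noise and the state on a grid of its choice, and carries $B$ bits from one date to the next. First, for arbitrary Polish action spaces, the worst-case loss has order $B^{-1/2}$, the quantization rate of Brownian motion. Second, for compact finite-dimensional action spaces and data Lipschitz in the action, it has order $B^{-2/3}$. Third, if the noise is also uniformly elliptic, it has order $\sqrt{\log B}/B$. In each case the upper and lower bounds agree up to constants, and no convexity is assumed. The two faster rates are attained by policies that store too little to reconstruct the path to the same accuracy. Their analysis combines a mimicking construction with a transport inequality for the forgotten part of the path.
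\end{abstract}

\tableofcontents

\section{Introduction}
McKean--Vlasov (MKV) control describes a planner who steers a large population through one representative agent. In the \emph{path-dependent} version \cite{CGKPR}, the coefficients involve the past trajectory of the agent and the law of that trajectory. The current state is then no longer a sufficient statistic, and an implementation must decide what to keep from the past.

Bokanowski, Chassagneux, Li and Reisinger \cite{BCLR} study numerical schemes for such problems, with a controlled drift and data that are Lipschitz for the $L^2$ norm on paths. Their policies take as input all past Brownian increments or all past states. In an experiment \cite[Section 6.2]{BCLR}, both kinds outperform a Markovian policy, which keeps nothing. We ask what happens between these extremes: \emph{how much is lost by the best policy that remembers $B$ bits?}

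There is an obvious guess. With $B$ bits, a Brownian path can be stored up to an $L^2$ error of order $B^{-1/2}$, and no better \cite{LP}. Since the data are merely Lipschitz, one expects a loss of the same order. We show that for finite-dimensional actions the loss is smaller by a power of $B$.

\paragraph{Our work.}
We assume throughout that the data and the initial state are bounded, and that the data are $1/2$-H\"older in time and $L^2$-Lipschitz in the path and its law (Assumption~\ref{A1}). Let $V$ be the open-loop value. Let $V^B$ be the value over randomised policies that see the current noise and state on a grid and have $B$ bits of memory. The results are the following.
\begin{itemize}
\item For every Polish action space, $V^B-V\le CB^{-1/2}$. If the action space is a compact subset of $\R^p$ and the data are Lipschitz in the action, then
\[
V^B-V\le CB^{-2/3}.
\]
If the volatility is moreover uniformly elliptic, the bound becomes $C\sqrt{\log B}/B$ (Theorem~\ref{thm:upper}). In all three cases the volatility may depend on the path and its law.
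\item Each bound is attained, up to a constant, over the corresponding class of problems (Theorem~\ref{thm:lower}). For the exponent $2/3$, one set of coefficients serves for all $B$ if the starting point may vary.
\item The improvement is due to the $L^2$ norm. For data that are only Lipschitz in the supremum norm, the loss can be as large as $cB^{-1/2}$, even with a scalar action and elliptic noise (Remark~\ref{rmk:sup}).
\end{itemize}
Thus the worst-case memory needed for accuracy $\eps$ has order $\eps^{-2}$, $\eps^{-3/2}$ and $\eps^{-1}\sqrt{\log(1/\eps)}$ in the three cases.

The exponents can be understood as follows. Suppose that $k$ coarse features of the path are stored. The remainder has norm of order $k^{-1/2}$, but it is spread over many directions, and a fixed Lipschitz functional of it fluctuates only by $1/k$. A controller who can choose among $2^r$ functionals gains at most about $\sqrt r/k$ from knowing the remainder. At accuracy $\eps$, a bounded drift can write $r\approx1/\eps$ bits into the path, and $\sqrt r/k=\eps$ gives $k=\eps^{-3/2}$. Elliptic noise hides what the drift writes, which leaves only the $r\approx\log(1/\eps)$ bits of the current action.

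Our growth and time-regularity conditions are stronger than those of \cite{BCLR}, while the Filippov-type convexity condition used there is not needed. We count only the information passed between dates. The policies are built from a near-optimal control, and we make no claim about the cost of computing them.

\paragraph{Related work on control with limited memory.}
Kara and Y\"uksel \cite{KY} prove near-optimality of finite-window policies for partially observed Markov decision processes under filter stability. For such processes, Kutay, Eryilmaz and Shroff \cite{KES} give converse bounds and a quantization design for $B$-bit controllers. Tottori and Kobayashi \cite{TK} derive optimality conditions for diffusions controlled through a finite-dimensional memory. On the side of path compression, the rate $B^{-1/2}$ is classical \cite{LP}, and He and Yuan \cite{HY} obtain it for classes of It\^o processes in adapted Wasserstein distance. The estimates for path-dependent MKV control in \cite{BCLR} and in Lauri\`ere and Talbi \cite{LT} concern the time step and the number of particles. We know of no earlier sharp rate in the memory size for this class of problems.

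\paragraph{Related work on the methods.}
Reproducing the one-time marginals of a statistic by a Markov rule goes back to Derman and Strauch \cite{DS}, Gy\"ongy \cite{Gy}, and Brunick and Shreve \cite{BS}. Reducing a covariance by conditioning on noisy observations is the idea behind the decompositions of \cite{El,EM}. We use Talagrand's transport inequality \cite{Ta} in its strongly log-concave form \cite{BL,OV}, and we bound the gain from an adaptive choice by its entropy, as Russo and Zou do \cite{RZ}. The lower bounds adapt the index problem of one-way communication complexity \cite{KNR}. The new ingredient is a record of the path in two parts: a large part that preserves log-concavity, and a small arbitrary part that is paid for by its entropy.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the problem and the policies. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. The auxiliary lemmas are proved in Section~\ref{sec:proofs}.

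\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm. For a continuous path $x$ on $[0,T]$, let $x_{\cdot\wedge t}$ be the stopped path and $\|x\|_2^2=T^{-1}\int_0^T|x_t|^2\dd t$. The quadratic Wasserstein distance for $\|\cdot\|_2$ is $\cW$. The law of $Z$ is $\cL(Z)$, its Shannon entropy is $H(Z)$, and $\KL$ is relative entropy. Logarithms are natural. Coordinatewise rounding to a nearest point of $\delta\Z$ is denoted by $[\,\cdot\,]_\delta$. For random variables, $Z=O(\delta)$ means $\E[|Z|^2]^{1/2}\le C\delta$, uniformly in all time indices.

\section{Path-dependent McKean--Vlasov Control with Finite Memory}\label{sec:setup}

\subsection{Problem setup}
Let $W$ be a $d^W$-dimensional Brownian motion, and let $\cG$ be a $\sigma$-field independent of $W$. We suppose that $\cG$ carries the initial state $\xi\in\R^d$ and a sequence $(U_n)_{n\ge0}$ of independent uniform variables, independent of $\xi$. Put $\cF_t=\cG\vee\cF^W_t$. A control is a progressively measurable process $\alpha$ with values in a Polish space $A$.

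The data $b,\sigma,f,g$ take as arguments a continuous path and a law on continuous paths under which the supremum norm is square integrable. For a process $Z$ we abbreviate
\[
b_t(Z,a)=b\big(t,Z_{\cdot\wedge t},\cL(Z_{\cdot\wedge t}),a\big),
\]
and similarly $f_t(Z,a)$, $\sigma_t(Z)$ and $g(Z)=g(Z,\cL(Z))$. The volatility does not depend on the action. The state, the cost and the value are
\begin{align}
X^\alpha_t&=\xi+\int_0^tb_s(X^\alpha,\alpha_s)\dd s+\int_0^t\sigma_s(X^\alpha)\dd W_s,\label{eq:state}\\
J(\alpha)&=\E\Big[\int_0^Tf_t(X^\alpha,\alpha_t)\dd t+g(X^\alpha)\Big],\qquad V=\inf_\alpha J(\alpha).\notag
\end{align}
Fix a constant $L\ge1$.

\begin{assumption}[Standing assumption]\label{A1}
The initial state and the measurable functions $b,\sigma,f,g$ are bounded by $L$. For $\varphi\in\{b,\sigma,f\}$,
\begin{align*}
|\varphi(t,x,\mu,a)-\varphi(t',x',\mu',a)|&\le L\big(|t-t'|^{1/2}+\|x_{\cdot\wedge t}-x'_{\cdot\wedge t'}\|_2+\cW(\mu,\mu')\big),\\
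|g(x,\mu)-g(x',\mu')|&\le L\big(\|x-x'\|_2+\cW(\mu,\mu')\big).
\end{align*}
\end{assumption}

\begin{assumption}[Finite-dimensional actions]\label{A2}
The set $A$ is a compact subset of $[-L,L]^p$, and $b,f$ are $L$-Lipschitz in $a$.
\end{assumption}

\begin{assumption}[Ellipticity]\label{A3}
We have $\sigma\sigma^\top\succeq L^{-2}I_d$ everywhere.
\end{assumption}

Under Assumption~\ref{A1}, equation \eqref{eq:state} has a unique solution \cite[Proposition 2.8]{CGKPR}, and $X^\alpha_t-X^\alpha_s=O(|t-s|^{1/2})$. For processes $Z,Z'$ and a random action $a$ on a common space, the assumption gives
\begin{equation}\label{eq:lip}
\E|\varphi_t(Z,a)-\varphi_s(Z',a)|^2\le C\big(|t-s|+\E\|Z_{\cdot\wedge t}-Z'_{\cdot\wedge s}\|_2^2\big),
\end{equation}
and likewise for $g$. Here and below, $C$ depends only on $T,L,d,d^W$ and, under Assumption~\ref{A2}, on $p$. The next two lemmas are proved in Section~\ref{sec:proofs}.

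\begin{lemma}[Stability]\label{lem:stab}
Let $\alpha$ be a control and $\delta\in(0,1]$.
\begin{enumerate}[(i)]
\item Let $Z$ be continuous and adapted, with $\E\sup_t|Z_t|^2<\infty$. If
\[
Z_t=\xi+\int_0^tb_s(Z,\alpha_s)\dd s+\int_0^t\sigma_s(Z)\dd W_s+O(\delta),
\]
then $X^\alpha_t=Z_t+O(\delta)$.
\item If a control $\tilde\alpha$ equals $\alpha$ outside an event of probability at most $C\delta^2$, then $|J(\tilde\alpha)-J(\alpha)|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Piecewise constant controls]\label{lem:pc}
Let $h=T/N$ and $t_n=nh$. After adding independent random variables to $\cG$, there is a control $\alpha$, constant on each $[t_n,t_{n+1})$, with $J(\alpha)\le V+C\sqrt h$. Under Assumption~\ref{A2}, its values can be taken in a fixed set of at most $CN^p$ points.
\end{lemma}

\subsection{Policies with finite memory}
A \emph{$B$-bit policy} consists of a grid $t_n=nT/N$, a set $\mathsf S$ with at most $2^B$ elements, a fixed element $S_{-1}\in\mathsf S$, and measurable maps $\psi_n$ with values in $\mathsf S\times A$. It acts by
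\begin{equation}\label{eq:policy}
(S_n,a_n)=\psi_n\big(S_{n-1},W_{t_n},X^\alpha_{t_n},U_n\big),\qquad \alpha_t=a_n\quad\text{for }t\in[t_n,t_{n+1}).
\end{equation}
Equations \eqref{eq:state} and \eqref{eq:policy} are solved together, one interval at a time. Let $V^B\ge V$ be the infimum of $J$ over all $B$-bit policies. The grid and the maps may depend on the data and on $\cL(\xi)$. The case $B=0$ includes the Markovian policies of \cite{BCLR}.

We treat three cases, each with its own rate $\eps_B$:
\[
\begin{array}{c|c|c}
\text{Case}&\text{Assumptions}&\eps_B\\\hline
\text{I}&\text{\ref{A1}}&B^{-1/2}\\
\text{II}&\text{\ref{A1}, \ref{A2}}&B^{-2/3}\\
\text{III}&\text{\ref{A1}, \ref{A2}, \ref{A3}}&\sqrt{\log B}/B
\end{array}
\]

\section{Approximation by Finite-Memory Policies}\label{sec:upper}

\begin{theorem}\label{thm:upper}
In each of Cases I, II and III, and for every integer $B\ge2$,
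\[
0\le V^B-V\le C\eps_B.
\]
The upper bound is achieved by a policy that reads the state only at time $0$.
\end{theorem}

We first attach a short record to a near-optimal control. We then define a policy whose memory has, at each date, the law of that record. Finally, we show that two paths with the same record can be coupled to within the required accuracy.

By scaling we take $T=1$. Fix an integer $\kappa\ge2$ and put
\[
m=\kappa^2,\qquad k=\kappa^3,\qquad N=\kappa^6,\qquad h=1/N.
\]
The grids $s_i=i/m$, $u_j=j/k$ and $t_n=nh$ are nested. We aim at accuracy $\eps_k$ with $Ck$ bits. Note that $\sqrt h=1/k\le\eps_k$ in every case.

\subsection{The record of a near-optimal control}
Take $\alpha$ from Lemma~\ref{lem:pc}, with values $a_0,\dots,a_{N-1}$. Put $a_N=a_{N-1}$ and $X=X^\alpha$. We call this the \emph{reference system}. Its rounded coefficients are $\beta_n=[b_{t_n}(X,a_n)]_h$ and $\varsigma_n=[\sigma_{t_n}(X)]_h$. Define
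\begin{equation}\label{eq:reg}
w_n=[W_{t_n}]_{h^2},\qquad y_0=[\xi]_h,\qquad y_{n+1}=y_n+\beta_nh+\varsigma_n(w_{n+1}-w_n).
\end{equation}
All coordinates of $R_n=(\beta_n,\varsigma_n,w_n,y_n)$ lie in $h^3\Z$. We write $\beta(t),\varsigma(t),w(t),y(t)$ for the values with index $n$ when $t_n\le t<t_{n+1}$, and set
\begin{equation}\label{eq:Y}
Y_t=y_0+\int_0^t\beta(s)\dd s+\int_0^t\varsigma(s)\dd W_s.
\end{equation}
Summing the rounding errors in \eqref{eq:reg} gives $|Y_{t_n}-y_n|\le Ch$. By \eqref{eq:lip}, $Y_t=X_t+O(\sqrt h)$.

The record at time $t_n$ is a pair $S_n=(Q_n,D_n)$ with countably many possible values. In every case, $Q_n$ contains $y_0$ and an integer vector $q_j$ for each $j$ with $0<u_j\le t_n$.

\paragraph{Case I.}
Take $q_j=\lfloor\sqrt k\,y(u_j)\rfloor$, coordinatewise, and $D_n=R_n$.

\medskip
In the other two cases, $q_j$ is a noisy observation of a process $\Gamma$ specified below:
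\begin{equation}\label{eq:q}
q_j=\lfloor\sqrt k\,\Gamma_{u_j}+G_j\rfloor.
\end{equation}
The $G_j$ are independent standard Gaussian vectors, independent of everything introduced so far, which we add to $\cG$. Let $\Pi(\cdot\mid x)$ be the law of $\lfloor\sqrt k\,x+G_1\rfloor$.

\paragraph{Case II.}
Take $\Gamma=W$, and include in $Q_n$ also the values $w(s_i)$ for $s_i\le t_n$. Put $\hat\sigma_i=[\varsigma(s_i)]_{1/\kappa}$, $\hat y_0=y_0$ and $e_0=0$. For $i\ge1$, let
\begin{align*}
e_i&=\big[y(s_i)-\hat y_{i-1}-\hat\sigma_{i-1}\big(w(s_i)-w(s_{i-1})\big)\big]_{1/m},\\
\hat y_i&=\hat y_{i-1}+\hat\sigma_{i-1}\big(w(s_i)-w(s_{i-1})\big)+e_i.
\end{align*}
Set $D_n=\big(R_n,a_n,(\hat\sigma_i,e_i)_{s_i\le t_n}\big)$. Then $|\hat y_i-y(s_i)|\le C/m$, and $\hat y_i$ is a function of $S_n$ whenever $s_i\le t_n$.

\paragraph{Case III.}
Put $\Gamma_0=y_0$. Given $q_1,\dots,q_j$, let $\hat x^j$ be the path that interpolates $y_0,q_1/\sqrt k,\dots,q_j/\sqrt k$ linearly at $u_0,\dots,u_j$ and is constant afterwards. With the fixed measure $\mu_j=\cL(X_{\cdot\wedge u_j})$, define for $t\in[u_j,u_{j+1}]$
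\begin{equation}\label{eq:Gamma}
\begin{gathered}
\hat\sigma_j=\sigma(u_j,\hat x^j,\mu_j),\qquad P^j_t=y(u_j)+\hat\sigma_j\big(W_t-w(u_j)\big),\\
\vartheta_j=k\big(P^j_{u_j}-\Gamma_{u_j}\big),\qquad \Gamma_t=P^j_t-(u_{j+1}-t)\vartheta_j.
\end{gathered}
\end{equation}
Thus $\mathrm d\Gamma_t=\vartheta_j\dd t+\hat\sigma_j\dd W_t$ on this interval, and $\Gamma_{u_{j+1}}=P^j_{u_{j+1}}$. Formula \eqref{eq:q} then defines $q_{j+1}$. Set $D_n=(R_n,a_n,y(u_j),w(u_j))$, where $u_j\le t_n<u_{j+1}$.

\medskip
In Cases II and III, if $t_n=u_j>0$, then $\Gamma_{u_j}$ is a function of $(S_{n-1},W_{t_n})$, and $G_j$ is independent of this pair. Hence
\begin{equation}\label{eq:fresh}
\cL(q_j\mid S_{n-1},W_{t_n})=\Pi(\cdot\mid\Gamma_{u_j}).
\end{equation}

\subsection{The mimicking policy}
We define a second system, marked by primes, with its own copies $\xi',W',(U'_n)$ of the inputs. Draw $S'_0$ from the kernel $\cL(S_0\mid\xi)$ evaluated at $\xi'$. For $1\le n\le N$, draw $S'_n$ from the kernel $\cL(S_n\mid S_{n-1},W_{t_n})$ evaluated at $(S'_{n-1},W'_{t_n})$. Draw $a'_n$ from $\cL(a_n\mid S_n)$ evaluated at $S'_n$. The draws at date $n$ use only the randomness $U'_n$. This is a policy of the form \eqref{eq:policy}, for now with a countable memory set. Let $\alpha'$ be its control.

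\begin{lemma}\label{lem:mimic}
The following equalities hold in law, for each $n$:
\[
(\xi',S'_0)\overset{d}=(\xi,S_0),\qquad (S'_{n-1},W'_{t_n},S'_n)\overset{d}=(S_{n-1},W_{t_n},S_n),\qquad (S'_n,a'_n)\overset{d}=(S_n,a_n).
\]
\end{lemma}
\begin{proof}
The first holds by construction. Suppose that $(S_{n-1},W_{t_{n-1}})$ has the same law in both systems. In both, the next Brownian increment is independent of this pair. So $(S_{n-1},W_{t_n})$ has the same law in both, and applying the common kernels completes the induction.
\end{proof}

Every almost sure relation between $S_{n-1}$, $W_{t_n}$ and $S_n$ therefore holds in the primed system. In particular, \eqref{eq:reg} holds, and entries that are copied from one record to the next are copied correctly. We define $Y'$, $\hat y'_i$ and the quantities in \eqref{eq:Gamma} from the primed record by the same formulas, with the same measures $\mu_j$; in Case II, $\Gamma'=W'$. Again $|Y'_{t_n}-y'_n|\le Ch$. Since $U'_n$ is fresh, \eqref{eq:fresh} gives, in Cases II and III and for $t_n=u_j>0$,
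\begin{equation}\label{eq:fresh2}
\cL\big(q'_j\mid\xi',W',U'_0,\dots,U'_{n-1}\big)=\Pi(\cdot\mid\Gamma'_{u_j}).
\end{equation}

The next lemma says what the record reveals about the path. The one after it bounds the size of the record. Both are proved in Section~\ref{sec:proofs}.

\begin{lemma}[Reconstruction]\label{lem:rec}
The following estimates hold in both systems.
\begin{enumerate}[(i)]
\item In Case I, $Y_t=q_j/\sqrt k+O(k^{-1/2})$ on $[u_j,u_{j+1}]$, where $q_0/\sqrt k$ is read as $y_0$.
\item In Case II, $Y_t=\hat y_i+\hat\sigma_i(\Gamma_t-w(s_i))+O(1/m)$ on $[s_i,s_{i+1}]$.
\item In Case III, $Y_t=\Gamma_t+O(1/k)$ and $\vartheta_j=O(1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Size of the record]\label{lem:size}
Let $0\le n\le N$.
\begin{enumerate}[(i)]
\item We have $H(D_n)\le Cm$ in Case II, and $H(D_n)\le C\log k$ in Case III.
\item In every case there is a set $\mathsf S_n$ with at most $e^{Ck}$ elements such that $\PP(S_n\notin\mathsf S_n)\le Ce^{-k}$.
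\end{enumerate}
\end{lemma}

\subsection{Approximation error}
Lemma~\ref{lem:mimic} does not say that $Y$ and $Y'$ have the same law. The reference control may use details of the past that the policy has forgotten. The following key lemma bounds the effect.

\begin{lemma}[Coupling]\label{lem:couple}
For each $0\le n\le N$ there is a coupling of the two systems under which
\[
(S_n,a_n)=(S'_n,a'_n)\qquad\text{and}\qquad \E\|Y_{\cdot\wedge t_n}-Y'_{\cdot\wedge t_n}\|_2^2\le C\eps_k^2.
\]
\end{lemma}

The proof uses the following form of Talagrand's inequality; see \cite[Section 3]{BL}, and also \cite{Ta,OV}. Let $|\cdot|_*$ be a Euclidean norm on a finite-dimensional space, with quadratic Wasserstein distance $\cW_*$. Let $K$ be open and convex, and let $\nu$ be a probability measure with density proportional to $e^{-\Phi}\mathbf 1_K$. If $\Phi$ is $C^2$ and $D^2\Phi[v,v]\ge\lambda|v|_*^2$ for all $v$, where $\lambda>0$, then
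\begin{equation}\label{eq:T2}
\cW_*(\nu',\nu)^2\le\frac2\lambda\KL(\nu'\,\|\,\nu)\qquad\text{for every probability measure }\nu'.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
In both systems, $Y_t=Y_{t_l}+O(\sqrt h)$ on $[t_{l-1},t_l]$. Under any coupling with $S_n=S'_n$ we have $y_n=y'_n$, hence $|Y_{t_n}-Y'_{t_n}|\le Ch$. Therefore
\begin{equation}\label{eq:grid}
\E\|Y_{\cdot\wedge t_n}-Y'_{\cdot\wedge t_n}\|_2^2\le Ch+Ch\sum_{l=1}^n\E|Y_{t_l}-Y'_{t_l}|^2.
\end{equation}
In Case I, or if $n=0$, take any coupling with $(S_n,a_n)=(S'_n,a'_n)$. The claim then follows from \eqref{eq:grid} and Lemma~\ref{lem:rec}(i).

Now let $n\ge1$ and consider Cases II and III. Put $\bG=(\Gamma_{t_l})_{1\le l\le n}$ and $|v|_*^2=h\sum_{l=1}^n|v_l|^2$.

\smallskip\noindent\textbf{Step 1. A common comparison law.}
We construct a law $\gamma$ such that, in both systems,
\begin{equation}\label{eq:KL}
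\KL\big(\cL(\bG,Q_n)\,\|\,\gamma\big)\le C.
\end{equation}
In Case II, let $\gamma$ be the law of $(\bG,Q_n)$ in the reference system. By \eqref{eq:reg} and \eqref{eq:fresh2}, it is also the law in the primed system.

In Case III, generate $\gamma$ in chronological order. Draw $\Gamma_0=y_0$ from its law. For each step $[t_l,t_{l+1}]\subset[u_j,u_{j+1}]$, draw the increment of $\Gamma$ from $\mathcal N(0,h\hat\sigma_j\hat\sigma_j^\top)$. At time $u_{j+1}$, draw $q_{j+1}$ from $\Pi(\cdot\mid\Gamma_{u_{j+1}})$. This is well defined because $\hat\sigma_j$ is a function of $y_0,q_1,\dots,q_j$.

In either system, each $q_j$ has exactly this conditional law given the earlier variables, by \eqref{eq:q} and \eqref{eq:fresh2}. Given $\cF_{t_l}$, the increment of $\Gamma$ has law $\mathcal N(h\vartheta_j,h\hat\sigma_j\hat\sigma_j^\top)$. By convexity of relative entropy and Assumption~\ref{A3}, this step contributes at most $\frac12hL^2\E|\vartheta_j|^2$ to the chain rule. Summing over $l$ and using Lemma~\ref{lem:rec}(iii) proves \eqref{eq:KL}.

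\smallskip\noindent\textbf{Step 2. Strong log-concavity given $Q_n$.}
Let $\gamma_Q$ be the conditional law of $\bG$ under $\gamma$ given $Q_n=Q$. For a vector $x=(x_l)$, write $x(t_l)=x_l$. The density of $\gamma_Q$ is proportional to $e^{-\Phi}\mathbf 1_K$, where
\[
\Phi(x)=\frac1{2h}\sum_{l=1}^n(x_l-x_{l-1})^\top\Sigma_l^{-1}(x_l-x_{l-1})-\sum_{0<u_j\le t_n}\log\Pi\big(q_j\mid x(u_j)\big).
\]
The point $x_0$ and the matrices $0\prec\Sigma_l\preceq L^2I$ are determined by $Q$. In Case II, $\Sigma_l=I$ and $K$ is the open product of intervals and lines specified by the values $w(s_i)$. In Case III, $K$ is the whole space.

The kernel $\Pi$ is a product over coordinates. For scalar $x$ and $q$,
\[
-\frac{\mathrm d^2}{\mathrm dx^2}\log\int_q^{q+1}e^{-(z-\sqrt kx)^2/2}\dd z=k\big(1-\operatorname{Var}(z)\big)\ge\frac{3k}4,
\]
because the variance is that of a probability measure on an interval of length one. With $v_0=0$ and $\mathcal E(v)=h^{-1}\sum_l|v_l-v_{l-1}|^2$, we obtain
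\[
D^2\Phi[v,v]\ge L^{-2}\mathcal E(v)+\frac{3k}4\sum_{u_j\le t_n}|v(u_j)|^2.
\]
Let $\mathcal E_j(v)$ be the part of $\mathcal E(v)$ coming from the steps in $[u_j,u_{j+1}]$. For $u_j\le t_l<u_{j+1}$, the Cauchy--Schwarz inequality gives $|v_l|^2\le2|v(u_j)|^2+2\mathcal E_j(v)/k$. There are at most $1/(kh)$ such indices $l$, so
\[
|v|_*^2\le\frac2k\sum_{u_j\le t_n}|v(u_j)|^2+\frac2{k^2}\mathcal E(v)\le\frac{3L^2}{k^2}D^2\Phi[v,v].
\]
Thus every $\gamma_Q$ satisfies \eqref{eq:T2} with $\lambda=k^2/(3L^2)$.

\smallskip\noindent\textbf{Step 3. Conditioning on $D_n$.}
Write $I$ for mutual information. In either system, the chain rule and \eqref{eq:KL} give
\[
\E\KL\big(\cL(\bG\mid S_n)\,\|\,\gamma_{Q_n}\big)=I(\bG;D_n\mid Q_n)+\E\KL\big(\cL(\bG\mid Q_n)\,\|\,\gamma_{Q_n}\big)\le H(D_n)+C.
\]
The law of $S_n$, and hence $H(D_n)$, is the same in both systems.

Draw $S_n=S'_n$ from this law. Given its value, draw $(\bG,\bG')$ from a $\cW_*$-optimal coupling of the two conditional laws. Then draw the rest of each system from its conditional law. Since the action is an entry of the record, $a_n=a'_n$. The triangle inequality through $\gamma_{Q_n}$ and \eqref{eq:T2} yield
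\begin{equation}\label{eq:close}
\E|\bG-\bG'|_*^2\le\frac C{k^2}\big(1+H(D_n)\big).
\end{equation}

\smallskip\noindent\textbf{Step 4. Conclusion.}
In Case II, the two systems share $\hat y_i$, $w(s_i)$ and the bounded matrix $\hat\sigma_i$ for all $s_i\le t_n$. By \eqref{eq:close} and Lemmas~\ref{lem:rec}(ii) and \ref{lem:size}(i), the right side of \eqref{eq:grid} is at most
\[
C\big(h+m^{-2}+mk^{-2}\big)\le Ck^{-4/3}.
\]
In Case III, Lemma~\ref{lem:rec}(iii) gives in the same way the bound $Ck^{-2}\log k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1. The state driven by $\alpha'$ is close to $Y'$.}
In the reference system, $\beta_n=b_{t_n}(Y,a_n)+O(\sqrt h)$. Under the coupling of Lemma~\ref{lem:couple} we have $\beta'_n=\beta_n$ and $a'_n=a_n$. Hence \eqref{eq:lip} gives, for $t\in[t_n,t_{n+1})$,
\[
\beta'_n=b_t(Y',a'_n)+O(\eps_k),\qquad\text{and likewise}\qquad\varsigma'_n=\sigma_t(Y')+O(\eps_k).
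\]
These estimates involve only the law of the primed system, so it does not matter that the coupling depends on $n$. We insert them into \eqref{eq:Y} and use It\^o's isometry. Lemma~\ref{lem:stab}(i) then gives $X^{\alpha'}_t=Y'_t+O(\eps_k)$.

\smallskip\noindent\textbf{Step 2. The cost.}
For $t\in[t_n,t_{n+1})$, consecutive terms of the list
\[
\E f_t(X^{\alpha'},a'_n),\qquad\E f_{t_n}(Y',a'_n),\qquad\E f_{t_n}(Y,a_n),\qquad\E f_t(X,a_n)
\]
differ by at most $C\eps_k$. This follows from \eqref{eq:lip}, using in turn Step 1, Lemma~\ref{lem:couple} and $Y_t=X_t+O(\sqrt h)$. The same argument with $n=N$ applies to $g$. Therefore $J(\alpha')\le J(\alpha)+C\eps_k\le V+C\eps_k$.

\smallskip\noindent\textbf{Step 3. A finite memory set.}
Modify the policy so that, at the first date with $S'_n\notin\mathsf S_n$, it enters an absorbing memory state and plays a fixed action. By Lemmas~\ref{lem:mimic} and \ref{lem:size}(ii), this has probability at most $CNe^{-k}\le Ck^{-2}$. By Lemma~\ref{lem:stab}(ii), the cost changes by at most $C/k$. After relabelling the sets $\mathsf S_n$, the new policy uses at most $C_0k$ bits for a constant $C_0$.

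If $B\ge8C_0$, choose the largest $\kappa$ with $C_0\kappa^3\le B$. Then $\eps_k\le C\eps_B$. For smaller $B$, the claim holds because $J$ is bounded.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $L\ge1$ and $c>0$ with the following property. For each of Cases I, II and III and each integer $B\ge2$, some problem satisfying the assumptions of that case has
\[
V^B-V\ge c\,\eps_B.
\]
The problems have $T=4$, $d\le2$, $d^W=1$, a deterministic initial state and no dependence on the law. In Cases II and III they have $p=1$. In Case II, only the initial state depends on $B$.
\end{theorem}

All the examples use one functional. The noise on $[0,1]$ produces $\ell$ blocks of $r$ numbers. The noise on $[1,2]$ selects one block, and the controller is rewarded for recalling its signs.

For a scalar path $x$ on $[0,4]$ and an interval $I=[s,s+\lambda]$, put
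\[
\langle x\rangle_I=\sqrt{\frac2\lambda}\int_Ix_t\cos\frac{2\pi(t-s)}\lambda\dd t.
\]
For intervals with disjoint interiors, Bessel's inequality gives $\sum_I\langle x\rangle_I^2\le4\|x\|_2^2$. For Brownian or Lipschitz paths, integration by parts gives
\begin{equation}\label{eq:ibp}
\langle x\rangle_I=-\frac{\sqrt{2\lambda}}{2\pi}\int_I\sin\frac{2\pi(t-s)}\lambda\dd x_t.
\end{equation}
Let $\ell,r$ be positive integers and, in this section, $k=\ell r$. Divide $[0,1]$ into $k$ equal intervals $I_{ji}$, with $1\le j\le\ell$ and $1\le i\le r$. Put
\[
\zeta_{ji}(x)=2\pi k\langle x\rangle_{I_{ji}},\qquad\theta(x)=2\pi\langle x\rangle_{[1,2]}.
\]
By \eqref{eq:ibp}, the variables $\zeta_{ji}(W)$, $\theta(W)$ and $W_1$ are independent standard Gaussians. Let $\chi$ be the projection of $\R$ onto $[-1,1]$, and let $\Lambda(u)=(1-|2u-1|)^+$ be the tent function on $[0,1]$. For $\eta\in[-1,1]^r$, define
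\[
F(x,\eta)=-\frac1{k\sqrt r}\sum_{j=1}^\ell\Lambda\big(\ell\theta(x)-j+1\big)\sum_{i=1}^r\eta_i\,\chi\big(\zeta_{ji}(x)\big).
\]
This functional depends only on $x|_{[0,2]}$, and at most one of its tents is nonzero. As a function of $\zeta$ or of $\eta$ it is $(1/k)$-Lipschitz, and as a function of $\theta$ it is $(2/\sqrt r)$-Lipschitz. By Bessel's inequality,
\begin{equation}\label{eq:F}
|F|\le\frac{\sqrt r}k,\qquad|F(x,\eta)-F(x',\eta')|\le12\pi\|x-x'\|_2+\frac{|\eta-\eta'|}k.
\end{equation}
Let $\eta^*\in\{-1,1\}^r$ be the vector of signs of $\zeta_{ji}(W)$ in the selected block, or a fixed vertex if no tent is nonzero. It is $\cF_2$-measurable and minimises $F(W,\cdot)$.

\begin{lemma}[Recall]\label{lem:recall}
There are absolute constants $c_1,C_1>0$ with the following property. Let $S$ be $\cF_1$-measurable with at most $2^B$ values. Let $\eta\in[-1,1]^r$ be measurable with respect to
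\[
\mathcal K=\cG\vee\sigma(S)\vee\sigma(W_t:t\ge1).
\]
If $k\ge C_1B$, then $\E F(W,\eta)-\E F(W,\eta^*)\ge c_1\sqrt r/k$.
\end{lemma}

\begin{proof}
Write $Z_{ji}=\chi(\zeta_{ji}(W))$ and $\Lambda_j=\Lambda(\ell\theta(W)-j+1)$. Bounding the Gaussian density on $[0,1]$ gives
\[
\frac1{2\ell\sqrt{2\pi e}}\le\E\Lambda_j\le\frac1{4\ell}.
\]
Hence $\E F(W,\eta^*)\le-c_0\sqrt r/k$, where $c_0=\E|Z_{11}|/(2\sqrt{2\pi e})$ is an absolute constant.

Let $\cH=\cG\vee\sigma(W_1)$ and $\bar Z=\E[Z\mid\cH\vee\sigma(S)]$. The coordinates of $Z$ are independent, centred and bounded by one, and $Z$ is independent of $\cH$. For a value $s$ of $S$, put $\pi_s=\PP(S=s\mid\cH)$. On $\{\pi_s>0\}$, put $z_s=\E[Z\mathbf 1_{S=s}\mid\cH]/\pi_s$. Jensen's inequality and Hoeffding's lemma give
\[
\pi_se^{|z_s|^2}\le\E\big[e^{z_s\cdot Z}\mid\cH\big]\le e^{|z_s|^2/2}.
\]
It follows that
\[
\E|\bar Z|^2=\E\sum_s\pi_s|z_s|^2\le2\,\E\sum_s\pi_s\log(1/\pi_s)\le2B.
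\]

The increments of $W$ after time $1$ determine $\theta(W)$ and are independent of $\cF_1$. So $\E[Z\mid\mathcal K]=\bar Z$, and $\Lambda_j$ is $\mathcal K$-measurable and independent of $\bar Z$. Consequently,
\[
\E F(W,\eta)\ge-\frac1{k\sqrt r}\sum_{j,i}\E\Lambda_j\,\E|\bar Z_{ji}|\ge-\frac{\sqrt{2kB}}{4\ell k\sqrt r}\ge-\frac{\sqrt r}k\sqrt{\frac Bk}.
\]
The lemma follows with $C_1=4/c_0^2$ and $c_1=c_0/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho(t)=\min\{(t-2)^+,1\}$. In Cases I and III the state is $X=W$. In Case II it is
\begin{equation}\label{eq:ex}
X^{(1)}_t=W_t,\qquad X^{(2)}_t=z+\int_0^t\rho(s)\alpha_s\dd s,\qquad A=[-1,1].
\end{equation}

\smallskip\noindent\textbf{Step 1. What a policy knows after time $2$.}
Fix a $B$-bit policy. Let $t_n$ be its last grid point in $[0,1]$, and take $S=S_n$ in Lemma~\ref{lem:recall}. If $n\ge1$, then $t_{n+1}\le2t_n\le2$, so $a_0,\dots,a_n$ are used only before time $2$, when they do not affect the state. If $n=0$, then $a_0$ is $\cG$-measurable. In either case, induction in \eqref{eq:policy} shows that the states, memories and actions at all later grid points are $\mathcal K$-measurable. Hence $(\alpha_t)_{t\ge2}$ is $\mathcal K$-measurable.

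\smallskip\noindent\textbf{Step 2. Case II.}
For an integer $\nu\ge1$, take $r=4^\nu$ and $\ell=2^\nu$, so that $k=r^{3/2}$ and $\sqrt r/k=4^{-\nu}=k^{-2/3}$. Divide $[3,4]$ into $r$ equal intervals $I'_i$, and put
\[
g_\nu(x)=F\big(x^{(1)},\eta(x)\big),\qquad\eta_i(x)=\chi\big(9k\langle x^{(2)}\rangle_{I'_i}\big).
\]
Bessel's inequality gives $|\eta(x)-\eta(x')|\le18k\|x-x'\|_2$. By \eqref{eq:F}, the $g_\nu$ have a common Lipschitz constant, and $|g_\nu|\le4^{-\nu}$. Take $f=0$ and
\[
g(x)=\sum_{\nu\ge1}\Lambda\Big(4^\nu\int_0^1x^{(2)}_t\dd t-1\Big)g_\nu(x).
\]
The summands have a common Lipschitz constant, and at each $x$ at most one of them is nonzero. So Assumptions~\ref{A1} and \ref{A2} hold with an absolute $L$.

Start from $z=\frac32\,4^{-\nu}$. Then $g(X)=g_\nu(X)$ under every control. Consider the control that vanishes before time $3$ and equals $-\eta_i^*\sin(2\pi r(t-3))$ on $I'_i$. By \eqref{eq:ibp}, it gives $9k\langle X^{(2)}\rangle_{I'_i}=\frac{9\sqrt2}{4\pi}\eta_i^*$. Since $9\sqrt2>4\pi$, we get $\eta(X)=\eta^*$, and so $V=\E F(W,\eta^*)$.

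Under a $B$-bit policy, $\eta(X)$ is $\mathcal K$-measurable by Step 1. Choose the least $\nu$ with $8^\nu\ge C_1B$. Lemma~\ref{lem:recall} gives $V^B-V\ge c_1k^{-2/3}\ge cB^{-2/3}$.

\smallskip\noindent\textbf{Step 3. Cases I and III.}
Take $g=0$ and $f(t,x,a)=\rho(t)F(x,\eta(a))$, where $\eta:A\to[-1,1]^r$ is continuous and its range contains every vertex of the cube. Assumption~\ref{A1} follows from \eqref{eq:F}, since $\rho$ vanishes on $[0,2]$ and $F$ depends only on $x|_{[0,2]}$. An unrestricted control can achieve $\eta(\alpha_t)=\eta^*$ for all $t\ge2$. Step 1 and Lemma~\ref{lem:recall}, applied at each such $t$, give
\[
V^B-V\ge c_1\sqrt r/k\qquad\text{whenever }k\ge C_1B.
\]

In Case I, let $A=[-1,1]^{\mathbb N}$, $\ell=1$ and $r=k=\lceil C_1B\rceil$, and let $\eta(a)$ consist of the first $r$ coordinates of $a$. The bound is at least $cB^{-1/2}$.

In Case III, let $A=[0,1]$ and $\ell=2^r$. Let $\eta$ run at constant speed along a Hamiltonian path of the cube, for instance the Gray code. It is $2^{r+1}$-Lipschitz. As $k=r2^r$, \eqref{eq:F} shows that $f$ is $2$-Lipschitz in $a$. Choose the least $r$ with $r2^r\ge C_1B$. Then $k\le CB$ and $r\ge c\log B$, so the bound is at least $c\sqrt{\log B}/B$.
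\end{proof}

\begin{remark}[One problem for all memory sizes]
In \eqref{eq:ex}, let $z=\frac32\,4^{-\nu}$ with probability $6/(\pi^2\nu^2)$. The data do not depend on the law, so the loss of a policy is the average of its nonnegative losses given $z$. Keeping only the term used in Step 2, we see that this single problem has $V^B-V\ge cB^{-2/3}(\log B)^{-2}$ for all $B\ge2$. Thus the exponent $2/3$ cannot be improved by letting the constant depend on the problem.
\end{remark}

\begin{remark}[The supremum norm]\label{rmk:sup}
Take $X=W$, $A=[-1,1]$, $g=0$, $\ell=1$, $r=k=\lceil C_1B\rceil$ and
\[
f(t,x,a)=-\frac a{\sqrt k}\,\Lambda(\theta(x))\sum_{i=1}^k\Lambda\big(k(t-3)-i+1\big)\chi(\zeta_{1i}(x)).
\]
Each $\zeta_{1i}$ is $C\sqrt k$-Lipschitz for the supremum norm. As a function of time, $f$ is bounded by $k^{-1/2}$ and is $2\sqrt k$-Lipschitz. So Assumptions~\ref{A1}--\ref{A3} hold with an absolute constant once $\|\cdot\|_2$ is replaced by the supremum norm. The running cost integrates to $\frac12F(W,\eta)$, where $\eta_i=2k\int\Lambda(k(t-3)-i+1)\alpha_t\dd t\in[-1,1]$. Step 1 and Lemma~\ref{lem:recall} give $V^B-V\ge cB^{-1/2}$.
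\end{remark}

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Put $\Delta(t)=\sup_{s\le t}\E|X^\alpha_s-Z_s|^2$. Then $\E\|X^\alpha_{\cdot\wedge t}-Z_{\cdot\wedge t}\|_2^2\le\Delta(t)$. By \eqref{eq:lip} and It\^o's isometry, $\Delta(t)\le C\delta^2+C\int_0^t\Delta(s)\dd s$. Gronwall's inequality proves (i).

For (ii), boundedness gives $\varphi_t(X^{\tilde\alpha},\tilde\alpha_t)=\varphi_t(X^{\tilde\alpha},\alpha_t)+O(\delta)$ for $\varphi\in\{b,f\}$. Apply (i) with $Z=X^{\tilde\alpha}$, and then apply \eqref{eq:lip} to the costs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pc}]
Choose $\tilde\alpha$ with $J(\tilde\alpha)\le V+\sqrt h$, and let $Z=X^{\tilde\alpha}$. For $1\le n<N$, add to $\cG$ a time $\tau_n$ that is uniform on $[t_{n-1},t_n]$ and independent of everything else. Put $a_n=\tilde\alpha_{\tau_n}$, and let $a_0$ be a fixed action. Each $a_n$ is $\cF_{t_n}$-measurable, so these values define a piecewise constant control $\alpha$.

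Let $\varphi\in\{b,f\}$ and $\phi_s=\varphi_s(Z,\tilde\alpha_s)$. For $n\ge1$ and $t\in[t_n,t_{n+1})$, conditioning on $\tau_n$ in \eqref{eq:lip} gives $\varphi_t(Z,a_n)=\phi_{\tau_n}+O(\sqrt h)$. Given the original randomness, the variables $h\phi_{\tau_n}-\int_{t_{n-1}}^{t_n}\phi_s\dd s$ are independent, centred and bounded by $2Lh$. Their partial sums are thus $O(\sqrt h)$. The end intervals contribute at most $Ch$, so
\[
\int_0^t\varphi_s(Z,\alpha_s)\dd s=\int_0^t\varphi_s(Z,\tilde\alpha_s)\dd s+O(\sqrt h).
\]
Under Assumption~\ref{A2}, this remains true after moving each $a_n$ to a nearest point of an $h$-net of $A$ with at most $CN^p$ points. Taking $\varphi=b$ and using Lemma~\ref{lem:stab}(i) gives $X^\alpha_t=Z_t+O(\sqrt h)$. Taking $\varphi=f$ and using \eqref{eq:lip} then gives $J(\alpha)\le J(\tilde\alpha)+C\sqrt h$.
\end{proof}

\subsection{Proofs in Section \ref{sec:upper}}

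\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Part (i) follows from $|q_j/\sqrt k-Y_{u_j}|\le Ck^{-1/2}$ and the boundedness of the coefficients in \eqref{eq:Y}.

For (ii), \eqref{eq:lip} gives in the reference system
\begin{equation}\label{eq:sig}
\varsigma_n-\hat\sigma_i=O(m^{-1/2})\qquad\text{for }s_i\le t_n\le s_{i+1}.
\end{equation}
The left side is a function of $S_n$, so \eqref{eq:sig} also holds in the primed system. In both systems, for $t\in[s_i,s_{i+1}]$,
\begin{equation}\label{eq:loc}
Y_t-y(s_i)-\hat\sigma_i\big(W_t-w(s_i)\big)=\int_{s_i}^t\beta(s)\dd s+\int_{s_i}^t\big(\varsigma(s)-\hat\sigma_i\big)\dd W_s+O(h)=O(1/m).
\end{equation}
The inequality $|\hat y_i-y(s_i)|\le C/m$ is a relation between entries of the record at time $s_i$, so it holds in both systems too. This proves (ii).

For (iii), consider first the reference system. As $\hat\sigma_{j-1}$ is bounded, $\Gamma_{u_j}=P^{j-1}_{u_j}=X_{u_j}+O(k^{-1/2})$ for $j\ge1$. By \eqref{eq:q}, $q_j/\sqrt k=X_{u_j}+O(k^{-1/2})$, and hence $\|\hat x^j-X_{\cdot\wedge u_j}\|_2=O(k^{-1/2})$. Assumption~\ref{A1} now gives
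\[
\varsigma_n-\hat\sigma_j=O(k^{-1/2})\qquad\text{for }u_j\le t_n<u_{j+1}.
\]
The left side is again a function of $S_n$, so this holds in both systems. The computation \eqref{eq:loc} on $[u_j,u_{j+1}]$ gives $Y_t=P^j_t+O(1/k)$ there. Using it on two adjacent intervals, we get $\vartheta_j=k(P^j_{u_j}-P^{j-1}_{u_j})=O(1)$ for $j\ge1$, while $\vartheta_0=0$. By \eqref{eq:Gamma}, $\Gamma_t=P^j_t+O(1/k)=Y_t+O(1/k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
(i) An integer-valued variable satisfies $H(Z)\le C\log(2+\E|Z|)$, by comparison with a two-sided geometric law. The coordinates of $R_n$, $y(u_j)$ and $w(u_j)$ lie in $h^3\Z$ and are $O(1)$. The action takes at most $CN^p$ values. Together these entries have entropy at most $C\log k$, which settles Case III.

In Case II, the arrays $me_i$ and $\kappa(\hat\sigma_i-\hat\sigma_{i-1})$ have integer entries. They are $O(1)$ by Lemma~\ref{lem:rec}(ii) and \eqref{eq:sig}, so each has entropy at most $C$. Also $H(\hat\sigma_0)\le C\log k$. Subadditivity gives $H(D_n)\le C(m+\log k)\le Cm$.

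(ii) Put
\[
\Xi=\sum_{j=1}^k\Big(|G_j|+\sqrt k\,|W_{u_j}-W_{u_{j-1}}|+\sqrt k\,|Y_{u_j}-Y_{u_{j-1}}|\Big),
\]
omitting $G_j$ in Case I. The coefficients in \eqref{eq:Y} are bounded, so
\[
\E\big[\exp\big(3\sqrt k\,|Y_{u_j}-Y_{u_{j-1}}|\big)\,\big|\,\cF_{u_{j-1}}\big]\le C.
\]
The same holds for $W$, and the $G_j$ are independent Gaussians. H\"older's inequality and successive conditioning give $\E e^\Xi\le e^{Ck}$. Hence, outside an event of probability at most $Ce^{-k}$, we have both $\Xi\le Ck$ and $\sup_t|W_t|\le k$. We count the values that $S_n$ can take under these two conditions.

In every case,
\[
|q_1|+\sum_{j=2}^k|q_j-q_{j-1}|\le C(k+\Xi)\le Ck.
\]
In Case III this uses $|\Gamma_{u_{j+1}}-Y_{u_j}|\le C|W_{u_{j+1}}-W_{u_j}|+Ch$. Since $\sum_{z\in\Z^M}2^{-\|z\|_1}=3^M$, at most $2^R3^M$ points of $\Z^M$ have $\ell^1$ norm at most $R$. So the list of the $q_j$ takes at most $e^{Ck}$ values.

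The remaining entries of $S_n$ are at most $Cm$ numbers in $h^3\Z\cap[-CN^2,CN^2]$ and, in Cases II and III, the action. They take at most $e^{Cm\log N}$ values. Finally, $m\log N=6\kappa^2\log\kappa\le6k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.
\bibitem{BCLR} O.~Bokanowski, J.-F. Chassagneux, X.~Li and C.~Reisinger. Numerical approximation for path-dependent McKean--Vlasov control with non-asymptotic error estimates. arXiv:2606.27181, 2026.
\bibitem{BS} G.~Brunick and S.~Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.} 23 (2013), 1584--1628.
\bibitem{CGKPR} A.~Cosso, F.~Gozzi, I.~Kharroubi, H.~Pham and M.~Rosestolato. Optimal control of path-dependent McKean--Vlasov SDEs in infinite-dimension. \emph{Ann. Appl. Probab.} 33 (2023), 2863--2918.
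\bibitem{DS} C.~Derman and R.~E. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Ann. Math. Statist.} 37 (1966), 276--278.
\bibitem{EM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68 (2022), 7423--7426.
\bibitem{El} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020), 737--755.
\bibitem{Gy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71 (1986), 501--516.
\bibitem{HY} X.~He and F.~Yuan. Approximating It\^o processes in adapted Wasserstein distance with finite support laws. arXiv:2611.22282, 2026.
\bibitem{KY} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. arXiv:2010.07452, 2020.
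\bibitem{KNR} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity} 8 (1999), 21--49.
\bibitem{KES} E.~Kutay, A.~Eryilmaz and N.~Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.
\bibitem{LT} M.~Lauri\`ere and M.~Talbi. Convergence rates for path-dependent mean field control: from discrete to continuous time. arXiv:2612.27279, 2026.
\bibitem{LP} H.~Luschgy and G.~Pag\`es. Functional quantization of Gaussian processes. \emph{J. Funct. Anal.} 196 (2002), 486--531.
\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000), 361--400.
\bibitem{RZ} D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66 (2020), 302--323.
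\bibitem{Ta} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996), 587--600.
\bibitem{TK} T.~Tottori and T.~J. Kobayashi. Memory-limited partially observable stochastic control and its mean-field control approach. arXiv:2203.10682, 2022.
\end{thebibliography}

\end{document}
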